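# Safety of Subgame Resolving for Extensive Form Correlated Equilibrium by a Single Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator in a large sequential game can save computation by starting from a blueprint and refining it only in the subgame that play reaches. For *Extensive Form Correlated Equilibrium* (EFCE), Ling and Fang (2022) gave local bounds that make such refinements *safe*. Their proof runs one induction for the value of obeying and another for the value of deviating. We (i) observe that all of their bounds come from one rule applied to one formula of sums and maxima, (ii) prove their theorem by walking down this formula from a failure of safety to a violated bound, and (iii) identify a hypothesis that the original proof uses silently. The hypothesis is automatic unless some play ends with only one player having moved inside a subgame. When such plays exist, the theorem as printed can fail, and we restore it with linear constraints that the blueprint satisfies.

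## Introduction

Private recommendations let players reach outcomes that independent play cannot sustain. In an *Extensive Form Correlated Equilibrium* (von Stengel and Forges 2008), a mediator recommends one move at a time, and nobody gains by disobeying. The mediator's plan is indexed by pairs of the players' action sequences, so it can be far larger than the game itself.

*Subgame resolving* avoids computing the whole plan. The mediator follows a cheap blueprint and improves it on entering a subgame. However, a player who considers an early deviation anticipates the improvements in all subgames, although each is computed without knowledge of the others. Ling and Fang (2022) address this by bounding the players' values at the entrance of each subgame. Their main result, their Theorem 2, says that these bounds protect the incentives at every earlier decision.

This paper gives a shorter proof of that result, with the bounds unchanged. First, we treat exploitability as a single formula. After a change of sign, the lower bounds, the upper bounds and the initial division of slack between them all follow the same rule. Second, we show that if a bound separates the blueprint from the refinement at some node of the formula, then the same happens at one of its children. This replaces both inductions, and it takes one step for a maximum and one for a sum. Third, we show by a game with three leaves that the printed statement needs an extra hypothesis in general, and we supply it. The whole proof is in Appendix B and uses no other result.

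## Background and Related Work

Let $\mathcal G$ be a finite two-player extensive-form game with perfect recall and no chance moves. An information set (infoset) $I$ has actions $\mathcal A(I)$. A *sequence* of player $P_i$ is either the empty sequence $\varnothing$ or a pair $(I,a)$, where $I$ belongs to $P_i$ and $a\in\mathcal A(I)$.

The *parent* $\sigma(I)$ is the last sequence of that player on the way to $I$, or $\varnothing$ if there is none. We write $C(\sigma)$ for the set of that player's infosets with parent $\sigma$, and $\sigma\succeq\tau$ if $\sigma$ equals or descends from $\tau$. A leaf is identified with the pair $(\sigma_1,\sigma_2)$ of the players' last sequences. The set of leaves is $\mathcal L$, and the payoffs are $u_1,u_2$.

### Extensive-Form Correlated Equilibria

**Correlation plans.** A pair $(\sigma_1,\sigma_2)$ is *relevant* if one of its sequences is empty, or if some root-to-leaf path meets the infosets of both. The polytope $\Xi$ of *correlation plans* (von Stengel and Forges 2008) consists of the nonnegative vectors $\xi$, indexed by relevant pairs, with $\xi[\varnothing,\varnothing]=1$ and

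$$
\sum_{a\in\mathcal A(I_1)}\xi[(I_1,a),\sigma_2]=\xi[\sigma(I_1),\sigma_2],\qquad
\sum_{a\in\mathcal A(I_2)}\xi[\sigma_1,(I_2,a)]=\xi[\sigma_1,\sigma(I_2)]
$$

whenever the pairs on the left are relevant. The *social welfare* of $\xi$ is $\sum_{z\in\mathcal L}(u_1(z)+u_2(z))\,\xi[z]$.

**Incentives.** A *trigger* is a sequence $\tau=(I^!,a^!)$, viewed as a recommendation that its recipient might disobey. We take $|\mathcal A(I^!)|\ge2$, since otherwise disobedience is impossible. A sequence $\sigma$ *deviates from* $\tau$ if $\sigma\succeq(I^!,a)$ for some $a\ne a^!$. We write all formulas for $P_1$; those for $P_2$ are symmetric.

**Definition 1** (Exploitability). The *direct payoff* of $\sigma$, where $\sigma$ equals or deviates from $\tau$, is

$$
r(\sigma;\tau)=\sum_{\sigma_2:\,(\sigma,\sigma_2)\in\mathcal L}u_1(\sigma,\sigma_2)\,\xi[\tau,\sigma_2].
$$

The values of obeying are

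$$
\mu(\sigma)=r(\sigma;\sigma)+\sum_{I\in C(\sigma)}v(I),\qquad v(I)=\sum_{a\in\mathcal A(I)}\mu(I,a).
$$

For a fixed trigger $\tau$, which we suppress from the notation, the values of deviating are

$$
\beta(\sigma)=r(\sigma;\tau)+\sum_{I\in C(\sigma)}\nu(I),\qquad \nu(I)=\max_{a\in\mathcal A(I)}\beta(I,a).
$$

The *exploitability* of $\tau$ is $\delta(\tau)=\beta^*-\mu(\tau)$, where $\beta^*=\max_{a\ne a^!}\beta(I^!,a)$.

A plan is an EFCE if $\delta(\tau)\le0$ for every trigger of either player.

### Subgames

**Definition 2** (Subgames and heads). A *subgame* is a set of nodes that is closed under descendants and contains every infoset it meets. Fix disjoint subgames $H_1,\dots,H_J$. A sequence $(I,a)$ lies where $I$ does. Infosets and sequences that lie in no subgame, including $\varnothing$, are *pre-subgame*. A *head* is an infoset that lies in a subgame and has a pre-subgame parent.

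**Earlier work.** Safe resolving originates in zero-sum games (Burch, Johanson, and Bowling 2014). Brown and Sandholm (2017) share among subgames the slack left by an opponent's inferior moves. Ling and Brown (2021) use upper and lower value bounds for Stackelberg equilibria. More recent work treats equilibrium refinements in subgame solving (Kubíček, Lisý, and Sandholm 2026) and uncorrelated multiplayer games (Li and Huang 2026).

The framework and the constraints (A)–(C) below are due to Ling and Fang (2022), whose proof of the safety theorem is the only one we know. Replacing a global inequality by local limits is also familiar from distributed databases (Barbará-Millá and Garcia-Molina 1994). Our descent is a real-valued version of the walk of Karchmer and Wigderson (1990), which follows a Boolean formula down to a variable that separates two inputs.

## Subgame Resolving for EFCE

Fix a *blueprint* $\xi_0\in\Xi$. Let $S_0$ be the set of relevant pairs whose sequences are both pre-subgame. For $j\ge1$, let $S_j$ be the set of relevant pairs with a sequence in $H_j$.

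**Definition 3** (Safe refinements). A *complete refinement* is a plan $\tilde\xi\in\Xi$ that agrees with $\xi_0$ on $S_0$. For any function $x$ of the plan, write $x_0$ for its value at $\xi_0$ and $\tilde x$ for its value at $\tilde\xi$. The refinement is *safe* if every trigger satisfies

$$
\tilde\delta(\tau)\le\max\bigl(0,\delta_0(\tau)\bigr).\tag{1}
$$

It is *fully safe* if its social welfare is also at least that of $\xi_0$.

The following observations of Ling and Fang allow subgames to be solved separately. We need them only to assemble the algorithm, and we prove them in Appendix A.

**Theorem 1** (Independence). *The sets $S_0,\dots,S_J$ partition the relevant pairs. Each constraint of $\Xi$ involves only entries in $S_0\cup S_j$ for a single $j$. The values $\mu,v,\beta,\nu$ at sequences and infosets of $H_j$ depend only on entries in $S_0\cup S_j$.*

## Safe Resolving Using LPs

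**(A) Triggers inside subgames.** For these triggers, require $\tilde\delta(\tau)\le\delta_0(\tau)$ directly.

The remaining constraints are generated for each pre-subgame trigger $\tau=(I^!,a^!)$. Put $g=\max(0,-\delta_0(\tau))$ and start from

$$
\breve\mu(\tau)=\mu_0(\tau)-g/2,\qquad \hat\beta(I^!,a)=\beta^*_0+g/2\quad(a\ne a^!).\tag{2}
$$

In the two recursions below, $\sigma=\sigma(I)$, and each branch stops when it reaches a head.

**(B) Lower bounds on obeying.** Set

$$
\breve v(I)=v_0(I)-\frac{\mu_0(\sigma)-\breve\mu(\sigma)}{|C(\sigma)|},\qquad
\breve\mu(I,a)=\mu_0(I,a)-\frac{v_0(I)-\breve v(I)}{|\mathcal A(I)|}.\tag{3}
$$

Require $\tilde v(I)\ge\breve v(I)$ at every head reached. Ling and Fang keep the largest of the bounds that different triggers give at a head, which is equivalent to imposing them all.

**(C) Upper bounds on deviating.** Set

$$
\hat\nu(I)=\nu_0(I)+\frac{\hat\beta(\sigma)-\beta_0(\sigma)}{|C(\sigma)|},\qquad \hat\beta(I,a)=\hat\nu(I).\tag{4}
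$$

Require $\tilde\nu(I)\le\hat\nu(I)$ at every head reached.

**(D) Direct payoffs.** When the original proof sums over the infosets in $C(\sigma)$, it cancels the direct payoff of $\sigma$ between the two plans. It thus assumes that $\tilde r=r_0$ at pre-subgame sequences. We need only one direction of each equality. For pre-subgame $\sigma$, require

$$
\begin{aligned}
\tilde r(\sigma;\sigma)&\ge r_0(\sigma;\sigma)&&\text{if }\sigma\succeq\tau,\\
\tilde r(\sigma;\tau)&\le r_0(\sigma;\tau)&&\text{if $\sigma$ deviates from $\tau$.}
\end{aligned}
$$

Call a leaf *one-sided* if exactly one of its two sequences is pre-subgame. If there are no one-sided leaves, these direct payoffs involve only entries in $S_0$, so every complete refinement satisfies (D).

**Theorem 2** (Safety). *A complete refinement that satisfies (B), (C) and (D) satisfies (1) for every pre-subgame trigger. In particular, if no leaf is one-sided, then (B) and (C) suffice.*

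Without one-sided leaves, this is exactly Theorem 2 of Ling and Fang. With them, it includes every case in which their cancellation is valid. The proof is in Appendix B.

**Why (D) cannot be dropped.** The printed theorem allows one-sided leaves and omits (D). In that generality it is false.

Let $P_1$ choose between *Out*, with payoffs $(0,0)$, and *In*. After *In*, let $P_2$ choose between *Give*, with payoffs $(1,0)$, and *Take*, with payoffs $(-1,3)$. The only subgame consists of $P_2$'s node and its two leaves. Let the blueprint be the pure plan (*In*, *Give*), and refine it to (*In*, *Take*).

Since $P_1$ has no head and $P_2$ has no pre-subgame trigger, (B) and (C) are empty. Yet $\delta(\textit{In})$ rises from $-1$ to $1$. This refinement also satisfies (A), because $\delta(\textit{Give})$ falls from $3$ to $0$ and $\delta(\textit{Take})$ falls from $0$ to $-3$. It is therefore the unique welfare maximizer under (A)–(C).

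**Assembling the LP.** The program for $H_j$ has the entries in $S_j$ as variables, with those in $S_0$ fixed to the blueprint. It maximizes the terms of social welfare indexed by $S_j$, subject to:

- the constraints of $\Xi$ that involve $S_j$;
- (A) for the triggers in $H_j$, and (B) and (C) for the heads in $H_j$;
- each inequality of (D), with both sides restricted to the terms whose entries lie in $S_j$.

This is a linear program. The values $\beta^*$ and $\nu$ are only bounded from above, so each maximum can be replaced by an auxiliary variable that is at least each of its arguments.

**Corollary 1** (Full safety). *For every game, blueprint and family of disjoint subgames as above, each of these programs has an optimal solution. Any choice of optimal solutions combines into a fully safe complete refinement.*

## Approximate Resolving with Regret Minimization

Ling and Fang also solve their constraints by regret minimization, which meets them only approximately after finitely many iterations. We do not revisit that solver or its convergence. The descent does, however, bound the effect of the remaining error for any solver.

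**Corollary 2** (Approximate safety). *Let $\tau$ be a pre-subgame trigger. Suppose that a complete refinement violates the inequalities (B)–(D) generated by $\tau$ by nonnegative amounts that total $E$. Then $\tilde\delta(\tau)\le\max(0,\delta_0(\tau))+E$.*

Both corollaries are proved in Appendix C.

## Conclusion

The original safety proof accounts for an equal division of slack four times: once between obeying and deviating, twice in the induction for lower bounds, and once in the induction for upper bounds. When exploitability is read as one formula, these become a single pigeonhole step. That step also covers sequences with no child infoset, where the original calculation would divide by zero, and it shows where the condition on direct payoffs is needed.

## Appendix A: Proof of Theorem 1

A root-to-leaf path meets at most one subgame, since its leaf belongs to every subgame that it meets. In each claim, all the infosets concerned meet a common path.

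For a relevant pair, this holds by definition. For a constraint of $\Xi$, the only further infoset is that of a parent sequence, and it meets the same path by perfect recall.

A value at a sequence or infoset of $H_j$ is built from terms indexed by leaves $(\sigma,\sigma_2)$ in $H_j$. Each term uses $\xi[\sigma,\sigma_2]$, or uses $\xi[\tau,\sigma_2]$ with $\sigma$ deviating from $\tau$. In both cases, the path to that leaf meets the infosets of the nonempty sequences in the entry. ∎

## Appendix B: Proof of Theorem 2

**The formula.** Fix a pre-subgame trigger $\tau$. Expand $\delta(\tau)=\beta^*+(-\mu(\tau))$ by Definition 1, stopping at heads, so that every sequence encountered is pre-subgame. The result is a finite tree. Give each node $x$ the *cap* $\bar x$ shown below.

| Node $x$ | Cap $\bar x$ | Type | Children | Offset $c$ |
|---|---|---|---|---|
| $\delta(\tau)$ | $\max(0,\delta_0(\tau))$ | sum | $\beta^*,\ -\mu(\tau)$ | $0$ |
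| $-\mu(\sigma)$ | $-\breve\mu(\sigma)$ | sum | $-v(I)$ for $I\in C(\sigma)$ | $-r(\sigma;\sigma)$ |
| $-v(I)$ | $-\breve v(I)$ | sum | $-\mu(I,a)$ for $a\in\mathcal A(I)$ | $0$ |
| $\beta(\sigma)$ | $\hat\beta(\sigma)$ | sum | $\nu(I)$ for $I\in C(\sigma)$ | $r(\sigma;\tau)$ |
| $\beta^*$ | $\beta_0^*+g/2$ | max | $\beta(I^!,a)$ for $a\ne a^!$ | |
| $\nu(I)$ | $\hat\nu(I)$ | max | $\beta(I,a)$ for $a\in\mathcal A(I)$ | |

Nodes at heads are left unexpanded. Every other node is either the maximum of its children, or its offset plus the sum of its $m\ge0$ children. At the root, $\bar x-x_0=g$. Hence equations (2)–(4) all state the same rule for a child $y$ of $x$:

$$
\bar y=\bar x\quad\text{at a maximum},\qquad\quad \bar y-y_0=\frac{\bar x-x_0}{m}\quad\text{at a sum}.\tag{5}
$$

Constraints (B) and (C) say that $\tilde x\le\bar x$ at heads. Constraint (D) says that $\tilde c\le c_0$ for every offset.

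**The descent.** Call a node *separating* if

$$
x_0\le\bar x<\tilde x.
$$

If (1) fails, the root is separating. Let $x$ be a deepest separating node. By (B) and (C), it is not at a head.

If $x$ is a maximum, choose a child $y$ with $\tilde y=\tilde x$. Then $y_0\le x_0\le\bar x=\bar y<\tilde y$.

If $x$ is a sum, then (D) gives

$$
\sum_y(\tilde y-y_0)\ \ge\ \tilde x-x_0\ >\ \bar x-x_0\ \ge\ 0.
$$

So $m\ge1$, and some child has $\tilde y-y_0>(\bar x-x_0)/m=\bar y-y_0\ge0$.

In both cases $y$ is a deeper separating node, a contradiction. ∎

## Appendix C: Proofs of the Corollaries

**Corollary 1.** The inequality $x_0\le\bar x$ holds at the root of each tree, and (5) passes it to every child. Hence the blueprint satisfies (B) and (C). It also satisfies the constraints of $\Xi$, and it meets (A) and the restricted inequalities of (D) with equality. Each program is therefore feasible. Its objective is bounded because the entries of a plan lie in $[0,1]$, so it has an optimum.

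By Theorem 1, optimal solutions combine into a complete refinement that satisfies (A)–(C). Summing the restricted inequalities over $j$, and adding the unchanged terms from $S_0$, gives (D). Safety follows from (A) and Theorem 2. Finally, the welfare terms in $S_0$ are unchanged, and by optimality the total of those in each $S_j$ has not decreased. ∎

**Corollary 2.** The descent uses the refinement only through the inputs of the tree, which are the values at heads and the offsets. It remains valid when these are arbitrary real numbers. Lower each input by the amount by which it violates its inequality, and re-evaluate the tree. By the descent, the new root value is at most $\max(0,\delta_0(\tau))$.

Each input occurs once, and every node above it is a sum or a maximum. Lowering an input by $t$ therefore lowers the root by at most $t$. So the original root value $\tilde\delta(\tau)$ exceeds the new one by at most $E$. ∎
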